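# The price of forgetting in adaptive Metropolis algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive Metropolis (AM) algorithm tunes its proposal from its whole history. Its sliding-window predecessor, the AP algorithm, was found numerically to be biased. We show that this reflects a general obstruction. Consider a Metropolis–Hastings algorithm on a bounded domain that chooses its proposal from a compact family of positive continuous densities. The rule of choice may use the states, the candidates and the acceptance decisions in any way, but not the values of the target. Suppose that the algorithm forgets its initial configuration uniformly, in the sense of long-run averages, and that it simulates every smooth positive target correctly. We prove that its candidates then have, on the domain, the same long-run distribution as those of a single non-adaptive algorithm, for all targets at once. For Gaussian proposals with finitely many covariances the whole one-step law is non-adaptive.

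For Gaussian rules based on the last $H$ states and densities bounded by $M$, the least worst-case relative bias compatible with a fixed small amount of adaptation is $\exp(-\Theta(H/M))$, once $H$ exceeds a multiple of $M\log M$. The regularised AP algorithm is biased for an open and dense set of targets. An example shows that access to the values of the target removes the obstruction.

2020 Mathematics Subject Classification: 65C05, 65C40, 60J22.
Keywords: adaptive MCMC, bias, diminishing adaptation, ergodicity, finite memory, Metropolis–Hastings algorithm

## 1 Introduction

A sampler that tunes itself should simulate the right distribution, and its proposal should respond to the target. One would also like it to discard old information, so that it recovers from a misleading past within a time that does not grow with the length of that past. We study whether these three requirements can be met together.

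The question goes back to the origin of the AM algorithm. The AP algorithm of [Haario *et al.* 1999] computes the proposal covariance from a fixed number of recent states. In [Haario *et al.* 2001] its bias is demonstrated numerically on a planar example. The window is then replaced by the whole history, and a strong law of large numbers is proved for the resulting AM chain. The authors take the example as evidence that the segment of the history in use ought to grow.

The positive side of this picture has become a substantial theory, in which the adaptation is required to die out (see [Andrieu and Moulines 2006], [Roberts and Rosenthal 2007], [Saksman and Vihola 2010] and [Laitinen and Vihola 2024]). As far as we know, the negative side consists of examples in which a particular rule fails for a particular target (see [Gelfand and Sahu 1994], [Roberts and Rosenthal 2007] and [Andrieu and Thoms 2008]). Such examples leave open whether a better designed rule could be exact. There are reasons to hope so. Adaptation with a constant step size can be stable [Andrieu *et al.* 2015], and valid schemes whose adaptation need not diminish are given in [Gilks *et al.* 1998] and [Holden *et al.* 2009].

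Our main result, Theorem 1, is a converse to the ergodicity theorem for AM. It covers every rule that is driven by the path of the simulation and chooses from a compact family of positive continuous proposals. The memory may be any measurable space, and its update may be random and discontinuous. *If such an algorithm is exact and forgetful, then the long-run distribution of its candidates on the domain is that of one fixed non-adaptive algorithm.* Thus an independence sampler of this kind has the same mean proposal there for every target, and a Gaussian random walk sampler cannot track the covariance of the target.

The idea is to add a narrow plateau to the target. The chain enters the plateau with the proposal that it has learnt outside. If it forgets, it leaves with a proposal that carries no information about the rest of the target. Exactness forces the two rates to balance.

For finite memory the occupation of the plateau turns out to be a polynomial in the reciprocal of its height. This allows us to pass from very high plateaus to moderate ones. We obtain a lower bound for the bias of all rules with symmetric proposals and a given memory, and a delayed window attains it up to the constant in the exponent.

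Section 2 describes the class of algorithms. Section 3 contains the main theorem and its consequences, which rest on an auxiliary result proved in Section 4. Finite memory is treated in Section 5. The Appendix gives an exact finite-memory algorithm that uses values of the target, so this restriction in Theorem 1 cannot be dropped.

## 2 Description of the algorithms

Let $S\subset\mathbb R^d$ be a non-empty bounded open set, and write $|\cdot|$ for Lebesgue measure. A *target* is a bounded Borel probability density $\pi$ that vanishes outside $S$. The same letter denotes the distribution. A target is *smooth and positive* if on $S$ it agrees with a positive smooth function on $\mathbb R^d$. These targets are dense among all targets in $L^1$.

The proposals are probability densities $q_\lambda(x,\cdot)$ on $\mathbb R^d$, indexed by a compact metric space $\Lambda$. We assume that $q_\lambda(x,y)$ is positive and jointly continuous. Hence
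$$0<q_-\le q_\lambda(x,y)\le q_+<\infty\qquad(\lambda\in\Lambda,\ x,y\in\overline S).$$
In the *Gaussian case* $\Lambda$ is a compact set of positive definite matrices and $q_C(x,y)=N_C(y-x)$, where $N_C$ is the centred normal density with covariance $C$. The acceptance probability is
$$\alpha_\lambda(x,y)=\min\left(1,\frac{\pi(y)q_\lambda(y,x)}{\pi(x)q_\lambda(x,y)}\right).$$
If $\pi\le M$, the density of an accepted move satisfies
$$q_\lambda(x,y)\alpha_\lambda(x,y)\ge p\,\pi(y),\qquad p=q_-/M. \tag{1}$$

**Definition 1** *A path-driven algorithm has configurations $Z_t=(X_t,\theta_t)$, where $\pi(X_t)>0$ and the memory $\theta_t$ lies in a measurable space $\Theta$. At time $t$ it sets $\lambda_t=\Gamma(X_t,\theta_t)$ and draws a candidate $Y_t$ from $q_{\lambda_t}(X_t,\cdot)$. With probability $\alpha_{\lambda_t}(X_t,Y_t)$ it sets $X_{t+1}=Y_t$, and otherwise $X_{t+1}=X_t$. It then draws $\theta_{t+1}$ from a transition probability whose arguments are $Z_t$, $Y_t$ and the acceptance decision. The space $\Theta$, the measurable map $\Gamma$ and this transition probability do not depend on $\pi$.*

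The memory may contain a clock or the entire history, so AM is path-driven.

Call a function $\varphi(x,\lambda)$ *admissible* if it is a uniform limit of finite sums of products $f(x)\psi(\lambda)$, with $f$ bounded and Borel and $\psi$ continuous. Continuous functions on $\overline S\times\Lambda$ are admissible, and so are their products with indicators of Borel subsets of $S$. For the algorithm run on $\pi$ from the configuration $z$, put
$$T_n\varphi(z)=\frac1n\sum_{t=0}^{n-1}\mathbf E_z\varphi(X_t,\lambda_t),\qquad \omega_n(\pi,\varphi)=\sup_{z,z'}|T_n\varphi(z)-T_n\varphi(z')|.$$

**Definition 2** *The algorithm is forgetful if $\omega_n(\pi,\varphi)\to0$ for every target $\pi$ and every admissible $\varphi$.*

No rate is required, and no uniformity in $\pi$. By the Markov property $n\sup_zT_n\varphi$ is subadditive in $n$, and $n\inf_zT_n\varphi$ is superadditive. For a forgetful algorithm there is therefore a number $\nu_\pi(\varphi)$ with
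$$\sup_z|T_n\varphi(z)-\nu_\pi(\varphi)|\le\omega_n(\pi,\varphi). \tag{2}$$
By the Riesz and Vitali–Hahn–Saks theorems, $\nu_\pi$ is given by a probability measure on $S\times\Lambda$. Its first marginal $\widehat\pi$ is the distribution that is actually simulated. The algorithm is *exact for* $\pi$ if $\widehat\pi=\pi$, and *biased* otherwise. The law of large numbers for bounded functions implies exactness. The long-run density of the candidates is
$$e_\pi(y)=\int q_\lambda(x,y)\,\nu_\pi(dx,d\lambda).$$

The following Gaussian algorithms will serve as examples. Here $s,\varepsilon>0$ and $0<\gamma<1$ are fixed.

(a) *The regularised AP algorithm* uses $C_t=s\,\mathrm{Cov}(X_{t-H+1},\dots,X_t)+s\varepsilon I$, where $H\ge2$.

(b) *AM with constant step size* uses $C_t=sV_t+s\varepsilon I$, where
$$m_{t+1}=m_t+\gamma(X_{t+1}-m_t),\qquad V_{t+1}=(1-\gamma)V_t+\gamma(X_{t+1}-m_t)(X_{t+1}-m_t)^T.$$
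The mean $m_t$ lies in the convex hull of $S$, and $0\le V_t\le(\operatorname{diam}S)^2I$.

(c) *The greedy forms* of (a) and (b) update the memory only at accepted moves.

(d) *Acceptance rate tuning with constant step size* uses $C_t=e^{v_t}I$. Here $v_{t+1}$ is the projection of $v_t+\gamma(a_t-\alpha_*)$ onto a non-degenerate interval $[v_-,v_+]$, $a_t$ is the indicator of acceptance, and $0<\alpha_*<1$.

In (a)–(c) the covariances lie in $\Lambda_0=\{C:s\varepsilon I\le C\le s(\varepsilon+(\operatorname{diam}S)^2)I\}$.

## 3 Exactness of forgetful algorithms

A stationary Metropolis–Hastings chain with a fixed proposal $k$ produces candidates with density $\int\pi(x)k(x,y)\,dx$. Our main theorem states that an exact forgetful algorithm does the same on $S$.

**Theorem 1** *Let a path-driven algorithm be forgetful, and exact for every smooth positive target. Then there are probability measures $\kappa_x$ on $\Lambda$, $x\in S$, which do not depend on the target and have the following property. The proposal*
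$$k(x,y)=\int_\Lambda q_\lambda(x,y)\,\kappa_x(d\lambda)$$
*is continuous on $S\times S$, and for every target $\pi$*
$$e_\pi(y)=\int_S\pi(x)k(x,y)\,dx\qquad(y\in S). \tag{3}$$
*If the proposals $q_\lambda$ are symmetric, then $k$ is symmetric on $S\times S$. If they do not depend on $x$, then the restriction of $e_\pi$ to $S$ is the same for all targets.*

We deduce this from an auxiliary result that also applies to biased algorithms. Its proof is given in the next section. Let $\rho_{y,r}$ be the uniform distribution on the ball $B(y,r)\subset S$.

**Theorem 2** *Let a path-driven algorithm be forgetful. Assume that for some $K\ge1$ every target satisfies $K^{-1}\pi\le\widehat\pi\le K\pi$. Let $y\in S$, and let $\kappa_y$ be any weak limit point, as $r\to0$, of the $\Lambda$-marginals of $\nu_{\rho_{y,r}}$. Then for every target $\pi$*
$$K^{-2}\le\frac{e_\pi(y)}{\int_S\int_\Lambda\pi(x)q_\lambda(x,y)\,\kappa_y(d\lambda)\,dx}\le K^2. \tag{4}$$

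We also need to pass from smooth targets to general ones.

**Lemma 3** *The targets for which a forgetful path-driven algorithm is exact form a closed subset of the set of targets in the $L^1$ distance.*

*Proof.* Let the algorithm be exact for $\pi'$, let $\pi$ be another target, and put $\delta=|\pi'-\pi|$. We have
$$\pi(x)q_\lambda(x,y)\alpha_\lambda(x,y)=\min\{\pi(x)q_\lambda(x,y),\ \pi(y)q_\lambda(y,x)\},$$
and likewise for $\pi'$. Hence, if $\pi(x)\pi'(x)>0$ and $y\in S$,
$$\pi'(x)q_\lambda(x,y)\,|\alpha'_\lambda(x,y)-\alpha_\lambda(x,y)|\le q_+(2\delta(x)+\delta(y)).$$
Take one step for each target from the same configuration, with common random numbers. The probability of different outcomes is at most
$$\ell(x)=\min\{1,\ q_+(2|S|\delta(x)+\|\delta\|_1)/\pi'(x)\}.$$
Set $\ell(x)=1$ if $\pi(x)\pi'(x)=0$. Then $\pi'(\ell)\le(1+3q_+|S|)\|\delta\|_1$.

Run the algorithm on $\pi'$, and compare it from time $t$ onwards with a run on $\pi$ started at $Z_t$. For Borel $f$ with $|f|\le1$, (2) gives
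$$\Big|\frac1n\sum_{i<n}\mathbf Ef(X_{t+i})-\widehat\pi(f)\Big|\le\omega_n(\pi,f)+2\sum_{i<n}\mathbf E\ell(X_{t+i}).$$
Averaging over $t$ and using exactness for $\pi'$, we get
$$|\pi'(f)-\widehat\pi(f)|\le\omega_n(\pi,f)+2n(1+3q_+|S|)\|\pi'-\pi\|_1.$$
If $\pi$ is a limit of such targets $\pi'$, let first $\pi'\to\pi$ and then $n\to\infty$. This yields $\widehat\pi=\pi$. □

*Proof of Theorem 1.* By Lemma 3 the algorithm is exact for all targets. As $\Lambda$ is compact, we may choose a limit point $\kappa_y$ for each $y\in S$. Theorem 2 with $K=1$ gives
$$e_\pi(y)=\int_S\int_\Lambda\pi(x)q_\lambda(x,y)\,\kappa_y(d\lambda)\,dx. \tag{5}$$
Take here $\pi=\rho_{x,r}$, and let $r\to0$ along the sequence that defines $\kappa_x$. Then $\nu_\pi\to\delta_x\otimes\kappa_x$ weakly, and so
$$k(x,y)=\int_\Lambda q_\lambda(x,y)\,\kappa_x(d\lambda)=\int_\Lambda q_\lambda(x,y)\,\kappa_y(d\lambda)\qquad(x,y\in S). \tag{6}$$
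Now (3) follows from (5). The first integral in (6) is equicontinuous in $y$ and the second is equicontinuous in $x$. Hence $k$ is continuous. The last two assertions follow at once from (6). □

In the Gaussian case one can say more.

**Theorem 4** *Under the assumptions of Theorem 1, the following hold in the Gaussian case.*

(i) *There is a fixed continuous matrix function $c$ on $S$ such that, for every target, the long-run mean covariance is $\int C\,d\nu_\pi=\int c(x)\pi(x)\,dx$.*

(ii) *If $\Lambda$ is finite, then $\nu_\pi(dx,dC)=\pi(dx)\kappa_x(dC)$ for every target. Thus the long-run law of $(X_t,Y_t,X_{t+1})$ is that of the stationary Metropolis chain with the fixed proposal $k$.*

(iii) *Suppose that there is a matrix $C_*$ such that, for every $x\in S$, the $\Lambda$-marginal of $\nu_{\rho_{x,r}}$ tends to $\delta_{C_*}$ as $r\to0$. Then $\nu_\pi=\pi\otimes\delta_{C_*}$ for every target.*

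*Proof.* The mixture $g_x=\int N_C\,\kappa_x(dC)$ is real analytic. Let $x_j\to x$ in $S$. By the continuity of $k$, any limit point of $\kappa_{x_j}$ defines a mixture that agrees with $g_x$ on $S-x$, and hence everywhere. Therefore $g_x$ and its second moment $c(x)=\int C\,\kappa_x(dC)$ depend continuously on $x$.

Both sides of (3) are real analytic in $y$, so (3) holds on all of $\mathbb R^d$. Their second moments are
$$\pi(xx^T)+\int C\,d\nu_\pi\qquad\text{and}\qquad\pi(xx^T)+\pi(c).$$
This proves (i).

Let $\Lambda=\{C_1,\dots,C_n\}$. Distinct centred normal densities are linearly independent, so $\kappa_x$ is continuous in $x$. The compactly supported signed measures
$$\sigma_i(dx)=\nu_\pi(dx\times\{C_i\})-\kappa_x(\{C_i\})\,\pi(dx)$$
satisfy $\sum_i\sigma_i*N_{C_i}=0$ by (3). For a dense set of $\xi\in\mathbb R^d$ the numbers $a_i=\xi^TC_i\xi$ are distinct, say $a_1<\dots<a_n$. Let $\sigma_i^\xi$ be the image of $\sigma_i$ under $x\mapsto\xi\cdot x$. Cancelling a common factor in the Fourier transforms gives
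$$\sigma_1^\xi=-\sum_{i>1}\sigma_i^\xi*N_{a_i-a_1}.$$
The left side has compact support and the right side has a real analytic density, so both vanish. By induction every $\sigma_i^\xi$ vanishes. The Fourier transform of $\sigma_i$ is thus zero on a dense set, and (ii) follows.

In (iii) we have $\kappa_x=\delta_{C_*}$ for all $x$. Taking Laplace transforms in (3) gives
$$\int\exp\Big(t\,\xi\cdot x+\frac{t^2}2\,\xi^T(C-C_*)\xi\Big)\,d\nu_\pi=\int e^{t\xi\cdot x}\,\pi(dx).$$
Since $S$ is bounded, letting $t\to\infty$ shows that $\xi^TC\xi\le\xi^TC_*\xi$ almost surely under $\nu_\pi$. The two sides have the same mean by (i), so they are almost surely equal. Applying this to a countable dense set of $\xi$ gives $C=C_*$. □

The covariance of $\pi$ is not an affine function of $\pi$. By (i), the mean proposal covariance of an exact forgetful algorithm therefore cannot equal the AM limit $s\,\mathrm{Cov}(\pi)+s\varepsilon I$ for all targets.

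**Corollary 5** *For every choice of its parameters, each of the algorithms* (a)–(d) *is forgetful, and is biased for some smooth positive target.*

*Proof.* Consider first (a)–(c). There is a summable sequence $(\delta_j)$ with the following property: if the states of two runs have agreed during a stretch that contains $j$ accepted moves, then their covariances differ by at most $\delta_j$. For windows $\delta_j=0$ when $j\ge H$. For the recursions one may take a constant multiple of $\sup_{i\ge j}(1+i)(1-\gamma)^i$. Moreover, on $\Lambda_0$ the total variation distance between $N_C$ and $N_{C'}$ is at most $L\|C-C'\|$ for some $L$.

We couple two runs by repeated attempts. In each of the first $N+1$ steps of an attempt we use (1) to send both runs, with probability $p$, to a common point drawn from $\pi$. After that we couple the candidates maximally and use a common uniform variable for acceptance. The attempt fails if one of the initial common moves is missed or if the states later differ. A new attempt then begins.

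By (1) the expected wait for an accepted move is at most $1/p$. So for $J\ge N$ the probability of a failure after $J$ or more accepted moves of the common stretch is at most $(L/p)\sum_{j\ge J}\delta_j$. For large $N$, each attempt thus lasts for ever with probability at least $p^{N+1}/2$. The same bound shows that the durations of the failed attempts are tight, uniformly in the initial configurations. Hence for every $\eta>0$
$$\mathbf P(X_t\ne X_t'\ \text{ or }\ \|C_t-C_t'\|>\eta)\to0$$
uniformly in the initial configurations. This implies forgetfulness.

In (d), a fixed number $N$ of consecutive rejections brings $v_t$ to $v_-$. Candidates fall outside $S$ with probability bounded below, so this happens in both runs with probability bounded below. One common accepted move then makes the configurations equal. Hence (d) is forgetful too.

Now take the target $\rho_{x,r}$. In (a)–(c) we have $\limsup_t\|C_t-s\varepsilon I\|=O(r^2)$. In (d) we have $v_t=v_-$ except for a long-run fraction of time at most $Nq_+|B(x,r)|$. So the hypothesis of Theorem 4(iii) holds, with $C_*=s\varepsilon I$ and $C_*=e^{v_-}I$ respectively. Exactness for all smooth positive targets would force $C=C_*$ almost surely under every $\nu_\pi$.

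However, the long-run mean of $\operatorname{tr}(C-C_*)$ is positive. After an accepted move this trace is at least a positive constant times $|X_{t+1}-X_t|^2$ for windows, and times $|X_{t+1}-m_t|^2$ for the recursions. By (1), accepted moves contribute at least $p\operatorname{tr}\mathrm{Cov}(\pi)$ to the expectation of either square. In (d) the trace is at least a positive constant after each accepted move. □

**Remark 1** For symmetric proposals and the uniform target on a Borel set $A\subset S$, a candidate is accepted exactly when it lies in $A$. By (3), an exact forgetful algorithm has the same acceptance rate as the fixed proposal $k$ on every such target.

**Remark 2** In general Theorem 1 identifies only the marginal law of the candidate. We obtain its joint law with the current state in cases (ii) and (iii) of Theorem 4, and do not claim it otherwise. Proposals that involve the gradient of the target are outside Definition 1, as are methods that move a population of states.

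## 4 Proof of Theorem 2

The basic fact is that a forgetful algorithm, while confined to a set that it rarely leaves, behaves as if the rest of the target were absent. We write $\nu_\pi(\varphi\mid A)=\nu_\pi(1_A\varphi)/\widehat\pi(A)$.

**Proposition 6** *Consider a forgetful algorithm, two targets $\pi'$ and $\rho$, and a Borel set $A$ on which both are positive and for which $\widehat{\pi'}(A)>0$. Suppose that from every configuration with $x\in A$, one step for $\pi'$ and one step for $\rho$ can be coupled so that, with probability at least $1-\delta$, they give the same configuration and its state lies in $A$. Then for admissible $\varphi$ and $n\ge1$*
$$|\nu_{\pi'}(\varphi\mid A)-\nu_\rho(\varphi)|\le\omega_n(\rho,\varphi)+4n\delta\|\varphi\|_\infty.$$

*Proof.* We may assume $\|\varphi\|_\infty=1$. Run the algorithm on $\pi'$, and put $I_t=1_A(X_t)$ and $\varphi_t=\varphi(X_t,\lambda_t)$. Iterating the coupling from time $t$ and using (2), we obtain
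$$\Big|\frac1n\sum_{i<n}\mathbf E(I_t\varphi_{t+i})-\nu_\rho(\varphi)\,\mathbf EI_t\Big|\le(\omega_n(\rho,\varphi)+2n\delta)\,\mathbf EI_t. \tag{7}$$
The probability of an exit from $A$ at step $t$ is at most $\delta\,\mathbf EI_t$. Entries and exits alternate, so for $i<n$
$$\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbf P(I_t\ne I_{t+i})\le2n\delta\,\widehat{\pi'}(A). \tag{8}$$
Average (7) over $t<N$ and let $N\to\infty$. By (8) we may replace $I_t\varphi_{t+i}$ with $I_{t+i}\varphi_{t+i}$ at a cost of $2n\delta\,\widehat{\pi'}(A)$. The averages of $\mathbf E(I_{t+i}\varphi_{t+i})$ tend to $\nu_{\pi'}(1_A\varphi)$. Division by $\widehat{\pi'}(A)$ gives the claim. □

The error does not depend on $\widehat{\pi'}(A)$. This matters, because we shall apply the proposition to a set whose probability tends to zero.

*Proof of Theorem 2.* Let $\pi\le M$, and let $B=B(y,r)\subset S$ be so small that $\pi(B)<1$. Put $A=\{\pi>0\}\setminus B$. For $h\ge Mq_+/q_-$ consider the target
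$$\pi'\propto\pi1_A+h1_B.$$
From $x\in A$ every candidate in $B$ is accepted. From $x\in B$ the density of an accepted move to $w\in A$ is $\pi(w)q_\lambda(w,x)/h$. The probabilities of entering and of leaving $B$ are therefore $|B|f_r$ and $g_r/h$, where
$$f_r(x,\lambda)=\frac1{|B|}\int_Bq_\lambda(x,w)\,dw,\qquad g_r(x,\lambda)=\int_A\pi(w)q_\lambda(w,x)\,dw.$$
Both functions are continuous. Entries and exits alternate, so their long-run rates agree:
$$|B|\,\widehat{\pi'}(A)\,\nu_{\pi'}(f_r\mid A)=h^{-1}\,\widehat{\pi'}(B)\,\nu_{\pi'}(g_r\mid B).$$
Since $\pi'(B)/\pi'(A)=h|B|/\pi(A)$, this can be written as
$$\frac{\pi(A)\,\nu_{\pi'}(f_r\mid A)}{\nu_{\pi'}(g_r\mid B)}=\frac{\widehat{\pi'}(B)/\pi'(B)}{\widehat{\pi'}(A)/\pi'(A)}\in[K^{-2},K^2]. \tag{9}$$

On $B$, a step for $\pi'$ agrees with a step for $\rho_{y,r}$ unless a move out of $B$ is accepted. Proposition 6 applies with $\delta=q_+/h$. Letting $h\to\infty$ and then $n\to\infty$ in it, we find for fixed $r$ that
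$$\lim_{h\to\infty}\nu_{\pi'}(g_r\mid B)=\nu_{\rho_{y,r}}(g_r).$$
As $r\to0$ we have $g_r(x,\lambda)\to\int\pi(w)q_\lambda(w,y)\,dw$, uniformly over $x\in B$ and $\lambda\in\Lambda$. Along the sequence of radii that defines $\kappa_y$, the numbers $\nu_{\rho_{y,r}}(g_r)$ thus tend to the denominator in (4). That denominator is at least $q_-$.

On $A$, a step for $\pi'$ agrees with a step for $\pi$, and stays in $A$, unless the candidate falls in $B$. Put $f(x,\lambda)=q_\lambda(x,y)$, so that $\nu_\pi(f)=e_\pi(y)$. Proposition 6 with $\delta=q_+|B|$ gives
$$|\nu_{\pi'}(f_r\mid A)-e_\pi(y)|\le\|f_r-f\|_\infty+\omega_n(\pi,f)+4nq_+^2|B|.$$
The right side does not depend on $h$, and it tends to zero when first $r\to0$ and then $n\to\infty$. Finally $\pi(A)\to1$. Letting $h\to\infty$ and then $r\to0$ in (9) proves (4). □

**Remark 3** The same proof works if the memory update may also use $\max(\alpha_0,\alpha_{\lambda_t}(X_t,Y_t))$ for a fixed $\alpha_0>0$, however small. Indeed, for large $h$ this quantity is the same for the two runs in each of the couplings above. Theorems 1 and 4 therefore extend to such rules, provided that exactness is assumed for all targets.

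## 5 The bias of algorithms with finite memory

The targets used in Section 4 have very high peaks. We now keep the densities below a given bound and determine how the bias depends on the length of the memory. In this section the proposals are symmetric.

An algorithm has *memory* $H$ if $\lambda_t=\Gamma(X_{t-H+1},\dots,X_t)$ for a Borel map $\Gamma:S^H\to\Lambda$. By (1), the $H$-step transition probability of the window dominates $p^H\pi^{\otimes H}$. The window chain is thus uniformly ergodic, and the algorithm is forgetful. We denote the stationary law of the window by $\mu_\pi$.

Let $\mathcal P_M$ be the set of targets bounded by $M$. The worst relative bias on this class is
$$b_M=\sup_{\pi\in\mathcal P_M}\ \sup_{A:\,\pi(A)>0}\left|\frac{\widehat\pi(A)}{\pi(A)}-1\right|.$$
We measure adaptation against the proposals used on constant windows, which are fixed in advance:
$$e^0_\pi(y)=\int_S\pi(x)q_{\Gamma(y,\dots,y)}(x,y)\,dx,\qquad\Delta(\pi)=\operatorname*{ess\,sup}_{y\in S}\left|\frac{e_\pi(y)}{e^0_\pi(y)}-1\right|.$$
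A constant rule has $\Delta=0$. For the regularised AP algorithm $e^0_\pi=\pi*N_{s\varepsilon I}$.

**Theorem 7** *Consider an algorithm with symmetric proposals and memory $H$.*

(i) *For every $\pi\in\mathcal P_{M/2}$,*
$$b_M\ge\frac{q_-}{2q_+}\,\Delta(\pi)^2\exp(-20q_+H/M).$$

(ii) *Suppose that $\Gamma$ does not depend on the $D$ most recent states, where $D<H$. Put $\eta=(1+Hq_+|S|)\exp(-q_-D/M)$. If $\eta\le1/2$, then $b_M\le2\eta$.*

The lower bound comes from a formula for the bias on a narrow plateau of finite height. Fix a target $\pi$. For a window $w=(w_1,\dots,w_H)$ and $y\in S$, let $w^{j,y}$ be the window obtained by appending $j$ copies of $y$ and keeping the last $H$ entries. Put
$$\beta_j=\beta_j(w,y)=\int_S\pi(x)q_{\Gamma(w^{j,y})}(x,y)\,dx\in[q_-,q_+].$$
For $0<u\le1/\sup\pi$ we have $u\beta_j\le1$ by symmetry, and we define
$$\Psi(w,y,u)=\sum_{n=0}^\infty\prod_{j=1}^n(1-u\beta_j),\qquad F_y(u)=u\int q_{\Gamma(w)}(w_H,y)\,\Psi(w,y,u)\,\mu_\pi(dw)-1.$$

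**Proposition 8** *Let $h\ge\sup\pi$. For $B=B(y,r)\subset S$ let $\pi_r$ be the target proportional to $\pi1_{S\setminus B}+h1_B$. Then $\pi_r\in\mathcal P_h$, and for almost every $y\in S$*
$$\lim_{r\to0}\frac{\widehat{\pi_r}(B)}{\pi_r(B)}-1=F_y(1/h). \tag{10}$$
*Moreover, for every $y\in S$ the function $F_y$ is a polynomial, and*
$$F_y(0)=\frac{e_\pi(y)}{e^0_\pi(y)}-1,\qquad|F_y(u)|\le\frac{2q_+}{q_-}\,e^{2q_+H|u|}\quad(u\in\mathbb C). \tag{11}$$

*Proof.* The normalising constant of $\pi_r$ lies between $1$ and $1+h|B|$. Hence $\pi_r\le h$ and $\pi_r(B)=h|B|(1+o(1))$. Put $u=1/h$.

Suppose that the chain for $\pi_r$ jumps from a window $w$ with $w_H\notin B$ to a point $v\in B$. Let $\tau$ be the length of the ensuing stay in $B$. At each step the probability of a move within $B$ is at most $q_+|B|$. As long as the chain has not moved, the probability of leaving at the $j$th step differs from $u\beta_j(w,v)$ by at most $q_+|B|$. Therefore
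$$\Big|\mathbf P(\tau>n)-\prod_{j=1}^n(1-u\beta_j(w,v))\Big|\le2nq_+|B|.$$
Once $\pi(B)\le1/2$, both terms on the left are at most $(1-uq_-/2)^n$. It follows that $\mathbf E_{w,v}\tau$ is bounded and equals $\Psi(w,v,u)+o(1)$ as $r\to0$, uniformly in $w$ and $v$.

Every candidate in $B$ is accepted. Decomposing the stationary chain according to its last entry into $B$, we get
$$\widehat{\pi_r}(B)=\int_{w_H\notin B}\mu_{\pi_r}(dw)\int_Bq_{\Gamma(w)}(w_H,v)\,\mathbf E_{w,v}\tau\,dv. \tag{12}$$
In particular $\widehat{\pi_r}(B)=O(|B|)$. When started outside $B$, the chains for $\pi_r$ and $\pi$ agree until a candidate falls in $B$. So for every $n$ the total variation distance between $\mu_{\pi_r}$ and $\mu_\pi$ is at most
$$\widehat{\pi_r}(B)+nq_+|B|+(1-p^H)^{\lfloor n/H\rfloor},$$
where $p=q_-/h$. This distance therefore tends to zero with $r$. Now (12) gives
$$\frac{\widehat{\pi_r}(B)}{\pi_r(B)}-1=\frac1{|B|}\int_BF_v(u)\,dv+o(1),$$
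and (10) follows from the Lebesgue differentiation theorem.

For $j\ge H$ we have $\beta_j=e^0_\pi(y)$. Summing the geometric tail of $\Psi$ yields
$$u\Psi(w,y,u)=u\sum_{n=0}^{H-2}\prod_{j=1}^n(1-u\beta_j)+\frac1{e^0_\pi(y)}\prod_{j=1}^{H-1}(1-u\beta_j).$$
This is a polynomial in $u$ of degree at most $H-1$. Its value at zero is $1/e^0_\pi(y)$, and its modulus is at most $(H|u|+1/q_-)e^{q_+H|u|}$. Both statements in (11) follow. □

*Proof of Theorem 7.* (i) Apply (10) with $h=1/u$ for all rational $u\in[1/M,2/M]$. By continuity in $u$, for almost every $y$ we have $|F_y|\le b_M$ on this whole interval. Put
$$u(\zeta)=\frac1{2M}\Big(3+\frac{\zeta+\zeta^{-1}}2\Big),\qquad R=3+\sqrt8.$$
The unit circle is mapped onto $[1/M,2/M]$. Further, $u(-R)=0$, and $|u(\zeta)|\le10/M$ when $|\zeta|=R^2$. Hadamard's three circles theorem for $F_y(u(\zeta))$, together with (11), gives
$$|F_y(0)|^2\le b_M\,\frac{2q_+}{q_-}\exp(20q_+H/M).$$
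Taking the essential supremum over $y$ proves (i).

(ii) Let $\pi\in\mathcal P_M$ and $n=D+1$. By (1), the Metropolis kernel with parameter $\lambda$ can be written as $p\pi+Q_\lambda$. Here $Q_\lambda$ is a non-negative kernel of mass $1-p$, and $\pi Q_\lambda=(1-p)\pi$.

The parameters $\lambda_t,\dots,\lambda_{t+D}$ are known at time $t$. Given the history up to that time, with $X_t=x$, the law of $X_{t+n}$ is therefore
$$(1-(1-p)^n)\,\pi+\delta_xQ_{\lambda_t}\cdots Q_{\lambda_{t+D}}.$$
The measure $Q_\lambda(x,\cdot)$ consists of an atom at $x$ of mass at most $1-p$ and a part dominated by $q_+\pi/\pi(x)$. Splitting the product at the first use of the latter part, we get
$$\delta_xQ_{\lambda_t}\cdots Q_{\lambda_{t+D}}\le(1-p)^n\delta_x+n(1-p)^{n-1}\frac{q_+}{\pi(x)}\,\pi.$$
If the law of $X_t$ is at most $K\pi$, then $\mathbf E[1/\pi(X_t)]\le K|S|$. The law of $X_{t+n}$ then lies between $(1-\eta)\pi$ and $(1+\eta K)\pi$.

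Start with $X_0\sim\pi$. By induction the law of $X_{jn}$ lies between $(1-\eta)\pi$ and $(1-\eta)^{-1}\pi$ for all $j$. These laws converge to $\widehat\pi$ in total variation, and $(1-\eta)^{-1}\le1+2\eta$. □

The two bounds match up to the constant in the exponent. To see this, define the *delayed AP algorithm* by taking $D=\lfloor H/2\rfloor$ and computing the covariance in (a) from the oldest $H-D$ states of the window.

**Corollary 9** *Consider the Gaussian case with $\Lambda=\Lambda_0$, and fix a target $\pi_0$. There are positive constants $\Delta_0,c_0,c_1,c_2$, depending only on $S,s,\varepsilon$ and $\pi_0$, with the following property. If $M\ge\max(2,2\sup\pi_0)$ and $H\ge c_0M\log M$, then*
$$e^{-c_1H/M}\le\inf b_M\le e^{-c_2H/M},$$
*where the infimum is over all algorithms with memory $H$ and $\Delta(\pi_0)\ge\Delta_0$. The delayed AP algorithm belongs to this class and satisfies the upper bound.*

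*Proof.* By Theorem 7 it suffices to show that the delayed AP algorithm has $\liminf_{H\to\infty}\Delta(\pi_0)>0$. Run it on $\pi_0$, and let $p=q_-/\sup\pi_0$. Its covariance changes by $O(1/H)$ per step. We freeze the covariance for $j$ steps, as in [Haario *et al.* 2001], and use (1). For $|f|\le1$ this gives
$$|\mathbf E(f(X_{t+j})\mid Z_0,\dots,Z_t)-\pi_0(f)|\le2(1-p)^j+O(j^2/H).$$
By conditioning, the same bound holds at every lag larger than $j$. Take $j=\lceil H^{1/3}\rceil$. Expanding the square shows that an average of $H-D$ consecutive values $f(X_t)$ tends to $\pi_0(f)$ in $L^2$.

The stationary covariance therefore tends in probability to $C_\infty=s\,\mathrm{Cov}(\pi_0)+s\varepsilon I$. Hence the continuous functions $e_{\pi_0}$ converge pointwise to $\pi_0*N_{C_\infty}$. This limit and $e^0_{\pi_0}=\pi_0*N_{s\varepsilon I}$ are real analytic and have different second moments. So they differ at some point of $S$. □

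Proposition 8 also shows that the bias seen in the example of [Haario *et al.* 2001] is the typical case for the regularised algorithm. It occurs even among densities that are almost uniform.

**Corollary 10** *Let $H\ge2$ and $M>1/|S|$. The targets for which the regularised AP algorithm is biased form an open and dense subset of $\mathcal P_M$ in the $L^1$ distance.*

*Proof.* The set is open by Lemma 3. Suppose that the algorithm is exact on a non-empty open subset of $\mathcal P_M$. By mixing with the uniform density, we find in this subset a target $\pi$ with $\sup\pi<M$.

For $\sup\pi<h<M$ the targets $\pi_r$ of Proposition 8 belong to the subset when $r$ is small. By (10), for almost every $y$ the polynomial $F_y$ vanishes at all rational points of an interval. Hence $F_y(0)=0$. Thus $e_\pi=\pi*N_{s\varepsilon I}$ almost everywhere on $S$, and by analyticity on all of $\mathbb R^d$.

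Comparing second moments and using $\widehat\pi=\pi$, we get $\int C\,d\nu_\pi=s\varepsilon I$. This contradicts the last paragraph of the proof of Corollary 5. □

**Remark 4** Let the window length $H_t\ge2$ in (a) vary deterministically, with $H_t\le H_{t+1}\le H_t+1$. If $H_t\to\infty$, the changes of the covariance tend to zero uniformly. The strong law for bounded functions then holds by [Laitinen and Vihola 2024, Theorem 9 and Lemma 14]. Otherwise $H_t$ is eventually constant, and Corollary 10 applies. The strong law thus holds for all targets if and only if $H_t\to\infty$.

## Appendix

We describe a Gaussian random walk Metropolis algorithm that is exact, remembers only its last $H$ steps, and estimates the covariance of the target. It escapes Theorem 1 because it uses density values, although only those already computed in the acceptance step. The construction combines the retrospective splitting of [Mykland *et al.* 1995] with the use of discarded points, introduced for independence samplers in [Holden *et al.* 2009]. It is meant to mark the limit of the theorem, and we make no claim about its efficiency.

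**Example.** Let $\Lambda=\Lambda_0$. After a Metropolis step with covariance $C_t$, mark the step with probability
$$1_S(Y_t)\,q_-/N_{C_t}(Y_t-X_t).$$
The *record* of a marked step is the discarded point, that is, $X_t$ if the candidate was accepted and $Y_t$ otherwise. The record of an unmarked step is blank. Let $V_t$ be the covariance of the points among the last $H$ records, weighted in proportion to their values of $\pi$. Put $V_t=0$ if there is no positive weight, and set $C_t=sV_t+s\varepsilon I$.

Let $\chi$ be the law of a record that has density $q_-$ on $S$ and is blank with the remaining probability. Fix the memory and let $X_t\sim\pi$. On a marked step $(X_t,Y_t)$ has density $q_-\pi(x)$ on $S\times S$. The density of the new state and the record at $(x,w)$ is therefore
$$q_-\big[\pi(x)-\min(\pi(x),\pi(w))\big]+q_-\min(\pi(w),\pi(x))=q_-\pi(x).$$
The two terms correspond to rejection and acceptance. The total law of $X_{t+1}$ is $\pi$, so on an unmarked step its law is $(1-q_-|S|)\pi$. The new state and the record thus have law $\pi\otimes\chi$, whatever the memory was. Hence $\pi\otimes\chi^{\otimes H}$ is stationary.

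A marked and accepted move has density at least $p\pi$. After $H+1$ consecutive draws from this component, the configuration no longer depends on the initial one. The joint chain is thus uniformly ergodic, and the algorithm is forgetful and exact for every target and every $H$.

In stationarity the non-blank records are independent and uniform on $S$. By the law of large numbers, $C_t\to s\,\mathrm{Cov}(\pi)+s\varepsilon I$ in probability as $H\to\infty$. Apply this to two targets with different means and to their average. For large $H$ the mean covariance is then not an affine function of $\pi$, so the conclusion of Theorem 4(i) fails for this algorithm.
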